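\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\se}{\mathsf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

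\title{The Debye--H\"uckel law for weakly interacting particle systems\\ on homogeneous spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ particles on a torus, or on any homogeneous space of a compact connected Lie group, with no external potential and with an arbitrary continuous, invariant, positive semidefinite interaction $g$. We prove that the next-order free energy is asymptotic to the Debye--H\"uckel log-determinant $D=\frac12\sum_k\log(1+2N\beta\widehat g_k)$ whenever either quantity is $o(N)$, uniformly in $g$ and in the inverse temperature $\beta$. On the torus, it follows that the local point process is asymptotically Poisson when $D=o(N)$. We also give a smooth kernel on the circle for which, just past this threshold and along powers of two, the local point process is asymptotically empty.
\end{abstract}

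\section{Introduction and motivation}

Consider $N$ particles $X_N=(x_1,\dots,x_N)$ in a space $\Omega$ on which a compact connected Lie group acts transitively. The main example is the torus $\T^d=\R^d/\Z^d$; spheres are another. The particles interact in pairs and feel no external potential, so the Hamiltonian and the Gibbs measure are
\begin{equation}
\mathcal H_N(X_N)=\sum_{i\ne j}g(x_i,x_j),\qquad
\mathrm d\PP_{N,\beta}=\frac1{Z_{N,\beta}}e^{-\beta\mathcal H_N}\dd\mu^{\otimes N},
\end{equation}
where $\mu$ is the invariant probability measure. The kernel $g$ is continuous, invariant and positive semidefinite, and both $g$ and $\beta$ may depend on $N$. On the torus these are the kernels $g(x-y)$ with nonnegative summable Fourier coefficients. They are the periodic counterpart of the \emph{weakly interacting} kernels of Padilla-Garza, Peilen and Thoma \cite{PPT}.

The microscopic structure near a point $x^*\in\T^d$ is recorded by the local point process
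\begin{equation}\label{eq:Xi}
\Xi:=\sum_{j=1}^N\delta_{N^{1/d}(x_j-x^*)},
\end{equation}
with $x_j-x^*$ taken in $[-\frac12,\frac12)^d$. For confined systems in $\R^d$, Lambert \cite{Lam} obtained a Poisson limit when $\beta\simeq N^{-1}$. The range $N^{-1}\ll\beta\ll N^{-1/2}$ was reached in \cite{PPT} for weakly interacting kernels whose equilibrium measure has finite entropy; see \cite{PPT2} for the planar Coulomb gas. Finding the optimal range is posed as a problem in \cite{PPT}, with $\beta\to0$ as the expected answer.

The underlying question is how far the regime of weak coupling extends for a given kernel. Let $\widehat g_k$ and $f_k$ be the eigenvalues and eigenfunctions of $g$ on functions of mean zero, and let $S_k=N^{-1/2}\sum_jf_k(x_j)$. Up to a constant, $\beta\mathcal H_N$ equals $N\beta\sum_k\widehat g_kS_k^2$. The Debye--H\"uckel, or random phase, approximation treats the $S_k$ as independent standard Gaussians under $\mu^{\otimes N}$. It predicts
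\begin{equation}\label{eq:DH}
F:=-\log\int e^{-N\beta\sum_k\widehat g_kS_k^2}\dd\mu^{\otimes N}
\ \approx\ D:=\frac12\sum_k\log(1+2N\beta\widehat g_k).
\end{equation}
In comparison, the general estimate used in \cite{PPT} is $F\le N\beta g(0)$, which is linear in $\beta$. It controls the empirical measure at the scale $N^{-1/2}$ of independent particles, as does the concentration inequality of \cite{RBM}.

The approximation \eqref{eq:DH} is a standard tool for soft repulsive particles, and agrees very well with simulations of the dense Gaussian core model \cite{LLWL,IM}. The rigorous results we know are of two kinds. When $g$ and $N\beta$ are fixed, \eqref{eq:DH} is an instance of Laplace's method \cite{Bol,BAB}. This has recently been extended to singular kernels, with a regularized determinant \cite{DJ,WZ,DGR}. For Coulomb systems at weak coupling, screening and the Debye--H\"uckel theory were established through the sine-Gordon representation \cite{BF,Imb,Ken}. Those arguments use the specific form of the interaction or a symmetry between positive and negative charges.

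Our main result is that $F/D\to1$ for every sequence of kernels and temperatures along which $F$ or $D$ is $o(N)$. To our knowledge, no result of this kind was available for general kernels. The number of modes with $N\beta\widehat g_k\ge1$ can be any $o(N)$, their frequencies can be spread over any number of scales, and $\beta$ can be as large as $e^{o(N)}$. Convergence to a Poisson process on the torus follows in the same range. An example shows that, in general, the condition $D=o(N)$ cannot be replaced by the weaker requirement that $o(N)$ modes feel the interaction.

To bound $F$ from above, we let each particle perform a Brownian motion, and we correlate these motions slightly so that the $S_k$ end up Gaussian to very high accuracy. The construction combines three known ideas: the martingale approach to the entropic central limit theorem of Eldan, Mikulincer and Zhai \cite{EMZ}, Bansal's observation that walks with nearly isotropic increments retain the concentration of independent ones \cite{Ban}, and the completion of correlation matrices along incoherent subspaces \cite{SCPW}. To bound $F$ from below, we split the relative entropy along the heat flow and apply a small ball estimate at each scale. That estimate rests on the Brascamp--Lieb inequality, in the spirit of \cite{Ball,RV}.

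\section{Main results}

Throughout, $G$ is a compact connected Lie group and $\Omega$ is the quotient of $G$ by a closed subgroup.

\begin{definition}
A kernel $g:\Omega\times\Omega\to\R$ is \emph{weakly interacting} if it is continuous, symmetric and positive semidefinite, and $g(\gamma x,\gamma y)=g(x,y)$ for all $\gamma\in G$.
\end{definition}

The integral operator of $g$ commutes with $G$. The real functions of mean zero therefore split into orthogonal, finite-dimensional, irreducible invariant subspaces, on each of which this operator is a scalar. Let $(f_k)_{k\ge1}$ be a union of orthonormal bases of these subspaces. We call the set of indices belonging to one subspace a \emph{block}. On the torus, a block corresponds to the pair $\sqrt2\cos(2\pi\xi\cdot x)$, $\sqrt2\sin(2\pi\xi\cdot x)$. By Mercer's theorem,
\[
g(x,y)=\widehat g_0+\sum_{k\ge1}\widehat g_kf_k(x)f_k(y),\qquad \widehat g_k\ge0,\qquad\sum_k\widehat g_k<\infty,
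\]
with uniform convergence.

\begin{definition}
A \emph{weight sequence} is a nonnegative summable sequence $a=(a_k)_{k\ge1}$ that is constant on blocks. For a configuration of $n$ points we set $S_k=n^{-1/2}\sum_{j\le n}f_k(x_j)$ and
\[
Q_a:=\frac12\sum_ka_kS_k^2,\qquad F_n(a):=-\log\int e^{-Q_a}\dd\mu^{\otimes n},\qquad D(a):=\frac12\sum_k\log(1+a_k).
\]
For a probability measure $\nu$ on $\Omega^n$, $\ent[\nu]$ is its relative entropy with respect to $\mu^{\otimes n}$.
\end{definition}

The Gibbs measure corresponds to $a_k=2N\beta\widehat g_k$, and every weight sequence arises in this way. We then write $Q,F,D$, as in \eqref{eq:DH}, so that $\mathrm d\PP_{N,\beta}=e^{F-Q}\dd\mu^{\otimes N}$. No constant below depends on the choice of the $f_k$.

The variational principle
\begin{equation}\label{eq:var}
F_N(a)=\min_\nu\big(\ent[\nu]+\E_\nu Q_a\big)
\end{equation}
reduces \eqref{eq:DH} to two statements about entropy. The first says that the modes with non-negligible weight can be made Gaussian at almost no cost.

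\begin{proposition}[Gaussian fluctuations at small entropy cost]\label{prop:gauss}
For every $\eta\in(0,\frac1{10}]$ there is $\epsilon=\epsilon(\eta,G)>0$ with the following property. Let $a$ be a weight sequence with $D(a)\le\epsilon n$, and let $\vartheta>0$ satisfy $|\vartheta^2-1|\le1/n$. Then one can construct, on the same probability space, a configuration $X_n\in\Omega^n$ in which each point has law $\mu$ and a standard Gaussian vector $(Z_k)_{k:\,a_k\ge\eta}$, such that
\begin{itemize}
\item[1.] $\ent[\mathrm{law}(X_n)]\le\eta D(a)$;
\item[2.] $\sum_{k:\,a_k\ge\eta}a_k\,\E(S_k-\vartheta Z_k)^2\le\eta D(a)$;
\item[3.] $\E S_k^2\le1+2\eta$ for every $k$.
\end{itemize}
\end{proposition}

This is proved in Section \ref{sec:gauss}. The second statement, proved in Section \ref{sec:cost}, says that fluctuations cannot be suppressed more cheaply than in the Gaussian model.

\begin{proposition}[Entropy cost of small fluctuations]\label{prop:cost}
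For every $\delta>0$ there is $\epsilon=\epsilon(\delta)>0$ such that, if $D(a)\le\epsilon N$ and $\nu$ is a probability measure on $\Omega^N$ with $\ent[\nu]\le\epsilon N$, then
\[
\ent[\nu]+\E_\nu Q_a\ge(1-\delta)D(a).
\]
\end{proposition}

Together they give the main theorem.

\begin{theorem}[Debye--H\"uckel law]\label{thm:DH}
For every $\delta>0$ there is $\epsilon=\epsilon(\delta,G)>0$ such that, for every weakly interacting kernel on $\Omega$, every $\beta>0$ and every $N\ge1$,
\[
\min(F,D)\le\epsilon N\quad\Longrightarrow\quad|F-D|\le\delta D.
\]
For $\Omega=G=\T^d$, the constant $\epsilon$ can be chosen independently of $d$.
\end{theorem}

The theorem and the next two corollaries are proved in Section \ref{sec:DH}. In the corollaries, $\Omega$ is fixed, while $g$ and $\beta$ may depend on $N$.

\begin{corollary}[Convergence to a Poisson process]\label{cor:poisson}
Let $\Omega=G=\T^d$ and assume that $D=o(N)$. Then, for every $x^*$, the restriction of $\Xi$ to any bounded Borel set converges in total variation to a Poisson process of intensity $1$.
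\end{corollary}

For a fixed kernel, dominated convergence gives $D=o(N\beta)$ as $N\beta\to\infty$. The corollary thus covers all bounded $\beta$, and some sequences $\beta\to\infty$. If the decreasing rearrangement of the $\widehat g_k$ is $O(k^{-s})$ with $s>1$, it covers $\beta\ll N^{s-1}$, however the eigenvalues are distributed among the frequencies.

\begin{corollary}[Structure factor and entropy]\label{cor:structure}
If $D=o(N)$, then
\begin{align*}
\sum_ka_k\Big|\E_{N,\beta}S_k^2-\frac1{1+a_k}\Big|&=o(D),\\
\ent[\PP_{N,\beta}]-\frac12\sum_k\Big(\log(1+a_k)-\frac{a_k}{1+a_k}\Big)&=o(D).
\end{align*}
\end{corollary}

The first formula identifies the mean of $Q$ to leading order when $\sum_ka_k/(1+a_k)$ is comparable to $D$. That sum counts the modes which feel the interaction, and one might expect Poisson statistics as long as it is $o(N)$. The next theorem, proved in Section \ref{sec:collapse}, shows that this fails.

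\begin{theorem}[Collapse past the threshold]\label{thm:collapse}
On $\T^1$, let $g(x)=\sum_{k\in\Z}\widehat g(k)e^{2\pi\ii kx}$, where $\widehat g(k)=e^{-\sqrt{|k|}}$ for odd $k$ and $\widehat g(k)=e^{-k^2}$ for even $k$. Write $2N\beta=e^\ell$ with $\ell\ge1$, so that $D\asymp\ell^3$ and $\sum_ka_k/(1+a_k)\asymp\ell^2$.
\begin{itemize}
\item[1.] If $\ell\ll N^{1/3}$, then $F/D\to1$ and $\Xi$ converges to a Poisson process of intensity $1$.
\item[2.] If $N^{1/3}\ll\ell\le N^{1/2}$ and $N\to\infty$ along powers of two, then $F/D\to0$ and $\Xi$ converges to the empty configuration.
\end{itemize}
\end{theorem}

Thus both Theorem \ref{thm:DH} and Corollary \ref{cor:poisson} can fail when $D/N\to\infty$, however slowly. The reason is entropic. Gathering the particles in a set of measure $r$ costs about $N\log(1/r)$, but reduces the number of independent constraints to a proportion $O(r)$ of its former value.

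\begin{remark}
Connectedness is needed. For $\Omega=\{-1,1\}$, $g(x,y)=xy$, $N$ odd and $\beta=N$, we have $F\ge N$, whereas $D=\frac12\log(1+2N^2)$.
\end{remark}

\begin{remark}
The proofs use invariance throughout. They do not cover the confining potentials of \cite{PPT} or singular kernels. The condition $D=o(N)$ is equivalent to $F=o(N)$, but we do not claim that it is necessary for Poisson statistics for each individual kernel.
\end{remark}

\section{Preliminaries}

This section contains four lemmas. The standard inequalities used along the way are stated in the Appendix.

Realize $G$ as a group of orthogonal matrices. Let $\se_1,\dots,\se_{\dim G}$ be a basis of its Lie algebra, orthonormal for the Hilbert--Schmidt inner product. Set
\[
\partial_\alpha f(x)=\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}f(e^{t\se_\alpha}x),\qquad\Delta=\sum_\alpha\partial_\alpha^2,\qquad P_t=e^{t\Delta/2}.
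\]
The span of a block consists of smooth functions, and each $\partial_\alpha$ acts on it as a skew-symmetric operator. Since $\Delta$ is symmetric and commutes with $G$, we have $\Delta f_k=-\lambda_kf_k$ with $\lambda_k$ constant on blocks. Since $G$ is connected and transitive, $\lambda_k>0$. For every block $\mathcal B$,
\begin{equation}\label{eq:block}
\sum_{k\in\mathcal B}f_k(x)^2=|\mathcal B|,\qquad\sum_{k\in\mathcal B}\sum_\alpha(\partial_\alpha f_k(x))^2=\sum_{k\in\mathcal B}\lambda_k\qquad(x\in\Omega),
\end{equation}
because both left sides are invariant functions.

\begin{definition}[Coupled Brownian motions]
Let $x(0)$ have law $\mu^{\otimes n}$. Let $B^\alpha$, $1\le\alpha\le\dim G$, be standard Brownian motions in $\R^n$, independent of each other and of $x(0)$. Let $(\Sigma_t)_{t\le T}$ be a predictable process of symmetric $n\times n$ matrices with unit diagonal and $0\preceq\Sigma_t\preceq\kappa I$, where $1\le\kappa\le2$. Define
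\[
\mathrm dW^\alpha=\Sigma_t^{1/2}\dd B^\alpha,\qquad
\mathrm d\gamma_j=\sum_\alpha\se_\alpha\gamma_j\circ\mathrm dW_j^\alpha,\quad\gamma_j(0)=I,\qquad
x_j(t)=\gamma_j(t)x_j(0).
\]
We call $x(t)$ a \emph{$\kappa$-coupling}.
\end{definition}

Because the diagonal of $\Sigma_t$ is $1$, each $x_j$ is a stationary Brownian motion on $\Omega$. For smooth $f$ and $s\le t$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\mathrm d_s\,P_{t-s}f(x_j(s))=\sum_\alpha\partial_\alpha P_{t-s}f(x_j(s))\dd W_j^\alpha(s).
\end{equation}
The first lemma shows that a $\kappa$-coupling concentrates like an independent sample. Its second item is an analogue of the matrix Chernoff bound \cite{Tro}.

\begin{lemma}[Concentration]\label{lem:conc}
Let $x(t)$ be a $\kappa$-coupling and fix $t\in[0,T]$.
\begin{itemize}
\item[1.] For smooth $f$, $\Var\sum_jf(x_j(t))\le\kappa n\Var_\mu f$.
\item[2.] Let $\cA$ be a union of blocks with $1\le m:=|\cA|\le n/4$. Put $\Phi=(f_k)_{k\in\cA}$ and $A=\frac1n\sum_j\Phi\Phi^{\mathsf T}(x_j(t))$. For $\eta\in(0,1]$, both $\E\tr(A-3I)_+$ and the expected number of eigenvalues of $A$ in $[0,1-\eta]$ are at most $m\,e^{-\eta^2n/(8m)}$.
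\end{itemize}
\end{lemma}

\begin{proof}
The $n$ martingales in \eqref{eq:ito} have independent initial values. The quadratic variation of their sum is at most $\kappa$ times the sum of their quadratic variations. This proves item 1.

For item 2, extend the process to negative times by independent stationary Brownian motions. Put $Y_j(s)=m^{-1}P_{t-s}(\Phi\Phi^{\mathsf T})(x_j(s))$. By \eqref{eq:block}, $0\preceq Y_j\preceq I$, and $Y_j(t)$ is a projection. By \eqref{eq:ito}, $\mathrm dY_j=\sum_\alpha Y_j^\alpha\dd W_j^\alpha$ with symmetric matrices $Y_j^\alpha$. For $\theta\in[-1,\frac12]$ let $R_j=(I-\theta Y_j)^{-1}$, so that $0\prec R_j\preceq2I$. Then
\[
\mathrm dR_j=\sum_\alpha U_j^\alpha\dd W_j^\alpha+V_j\dd s,\qquad
U_j^\alpha=\theta R_jY_j^\alpha R_j,\qquad
V_j=\theta^2\sum_\alpha R_jY_j^\alpha R_jY_j^\alpha R_j.
\]
Since $R_j^2\preceq2R_j$, we have $\sum_\alpha(U_j^\alpha)^2\preceq2V_j$.

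Let $\Theta=-\frac12\sum_j(R_j-I)$. Its drift is $-\frac12\sum_jV_j$, and its matrix quadratic variation has density
\[
\frac14\sum_\alpha\sum_{i,j}\Sigma_{ij}U_i^\alpha U_j^\alpha\preceq\frac\kappa4\sum_{\alpha,j}(U_j^\alpha)^2\preceq\sum_jV_j.
\]
The second derivative of $\tr e^\Theta$ in a symmetric direction $H$ is at most $\tr(e^\Theta H^2)$. Hence $\tr e^\Theta$ is a bounded supermartingale. As $s\to-\infty$, $Y_j(s)\to I/m$ uniformly, while $R_j(t)-I=\frac\theta{1-\theta}Y_j(t)$. Using $u/(1-u)\ge u$ for $u=\theta/m$, we get
\[
\E\tr\exp\Big(\frac{\theta n}{2m}\Big(I-\frac A{1-\theta}\Big)\Big)\le m.
\]
For $\theta=\eta/2$, each eigenvalue in $[0,1-\eta]$ contributes at least $e^{\eta^2n/(8m)}$ to the trace. For $\theta=-1$, an eigenvalue $u\ge3$ contributes $e^{n(u-2)/(4m)}\ge e^{n/(4m)}(u-3)$.
\end{proof}

The Euclidean version of the next lemma is due to \cite{EMZ}. A discrepancy between $W$ and $B$ is removed by a drift during the time that remains.

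\begin{lemma}[Entropy of the endpoint]\label{lem:entropy}
Let $x(t)$ be a $\kappa$-coupling with $\Sigma_t=I$ on a deterministic neighbourhood of $T$. Then
\[
\ent[\mathrm{law}(x(T))]\le C_G\int_0^T\E\|\Sigma_t-I\|_{\HS}^2\,\frac{\mathrm dt}{T-t}.
\]
\end{lemma}

\begin{proof}
Let $t_i=T(1-2^{-i})$ and fix a particle $j$. On $[t_i,t_{i+1}]$, let $\zeta_{j,i}$ be the $G$-valued solution of
\[
\mathrm d\zeta=\zeta\sum_\alpha\se_\alpha\circ(\mathrm dB_j^\alpha-\mathrm dW_j^\alpha),\qquad\zeta(t_i)=I.
\]
Put $\xi_{j,0}=0$, and let $\xi_{j,i+1}$ be a shortest logarithm of $\zeta_{j,i}(t_{i+1})$ in the Lie algebra, chosen measurably. The intrinsic and Euclidean distances on $G$ are comparable, and $\|\zeta-I\|_{\HS}^2=2\tr(I-\zeta)$. It\^o's formula for $\tr\zeta$ therefore gives
\begin{equation}\label{eq:xi}
\sum_j\E\|\xi_{j,i+1}\|_{\HS}^2\le C_G\int_{t_i}^{t_{i+1}}\E\|\Sigma_t^{1/2}-I\|_{\HS}^2\dd t.
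\end{equation}

On $[t_i,t_{i+1})$ define
\[
u_j(t)=-\frac{\xi_{j,i}}{t_{i+1}-t_i},\qquad z_j(t)=\exp\Big(\frac{t_{i+1}-t}{t_{i+1}-t_i}\,\xi_{j,i}\Big)\zeta_{j,i}(t).
\]
The process $z_j$ is continuous and equals $I$ at time $0$ and near $T$. The drift $u_j$ is bounded. The product $y_j=z_j\gamma_j$ satisfies $y_j(0)=I$, $y_j(T)=\gamma_j(T)$ and
\[
\mathrm dy_j=(\circ\,\mathrm d\widetilde B_j+u_j\dd t)\,y_j,\qquad
\widetilde B_j:=\sum_\alpha\int z_j\se_\alpha z_j^{-1}\circ\mathrm dB_j^\alpha.
\]
The covariation of $B_j^{\alpha'}-W_j^{\alpha'}$ with $B_j^\alpha$ vanishes for $\alpha'\ne\alpha$. So the Stratonovich correction in $\widetilde B_j$ involves only the brackets $[\se_\alpha,\se_\alpha]$, and is zero. By L\'evy's theorem, the $\widetilde B_j$ are independent standard Brownian motions in the Lie algebra.

By Girsanov's theorem, there is an equivalent measure under which $x(0)$ keeps its law and the processes $\widetilde B_j+\int u_j\dd t$ are standard Brownian motions, jointly independent of $x(0)$. Under this measure $x(T)=(y_j(T)x_j(0))_j$ has law $\mu^{\otimes n}$. The relative entropy of the original measure with respect to the new one is $\frac12\sum_j\E\int\|u_j\|_{\HS}^2\dd t$. We conclude by data processing and \eqref{eq:xi}, since $t_{i+2}-t_{i+1}\ge(T-t)/4$ for $t\ge t_i$ and $\|\Sigma^{1/2}-I\|_{\HS}\le\|\Sigma-I\|_{\HS}$.
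\end{proof}

We will prescribe $\Sigma_t$ on a subspace and then restore its diagonal, by the argument of \cite{SCPW}.

\begin{lemma}[Restoring the diagonal]\label{lem:diag}
Let $\Pi$ be an orthogonal projection on $\R^n$ with $\Pi_{jj}\le h\le\frac16$ for all $j$, and let $\Pi^\perp=I-\Pi$. Let $H=\Pi H\Pi$ be symmetric with $\|H\|\le1$. Then there is a diagonal matrix $\Lambda$, with $\|\Lambda\|\le2h$ and $\|\Lambda\|_{\HS}\le2\|H\|_{\HS}$, such that $I+H+\Pi^\perp\Lambda\Pi^\perp$ has unit diagonal.
\end{lemma}

\begin{proof}
We must solve $\sum_j(\Pi^\perp_{ij})^2\Lambda_{jj}=-H_{ii}$. We have $(\Pi^\perp_{ij})^2=(1-2\Pi_{ii})\delta_{ij}+\Pi_{ij}^2$ and $\sum_j\Pi_{ij}^2=\Pi_{ii}$. The matrix of the system is thus within $3h\le\frac12$ of the identity, as an operator on $\ell^\infty$ and, by symmetry, on $\ell^2$. Finally $|H_{ii}|\le\Pi_{ii}\le h$.
\end{proof}

\begin{lemma}[Small balls]\label{lem:small}
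Let $Y_1,\dots,Y_N$ be independent bounded random vectors in a Euclidean space, and let $\mathsf C=\sum_j\Cov Y_j$. Let $R\ge1$ and $\varphi(u)=\log(1+\min(u,R))$. Then
\[
-\log\E\exp\Big(-\frac12\Big|\sum_jY_j\Big|^2\Big)\ge\frac12\tr\varphi(\mathsf C)-(1+R)^{5/2}\sum_j\E|Y_j-\E Y_j|^4.
\]
\end{lemma}

\begin{proof}
Multiplying all $Y_j$ by the contraction $\min(1,R/\mathsf C)^{1/2}$, we may assume $\mathsf C\preceq RI$. Approximating the $Y_j$ by conditional expectations, we may assume that they take finitely many values. Let $Y_j'$ be an independent copy of $Y_j$, and write $\frac12\sum_j\mathrm{law}(Y_j-Y_j')=\sum_iw_i\delta_{y_i}$, discarding any mass at $0$. Then
\[
\sum_iw_iy_iy_i^{\mathsf T}=\mathsf C,\qquad\sum_iw_i|y_i|^4\le8\sum_j\E|Y_j-\E Y_j|^4.
\]

Let $Z$ be a standard Gaussian vector and $\chi(u)=u^2/2-1+\cos u$. Put $\widetilde y_i=(I+\mathsf C)^{-1/2}y_i$. We use $e^{-|y|^2/2}=\E e^{\ii Z\cdot y}$, and apply $|z|\le e^{-(1-|z|^2)/2}$ to the characteristic function of each $Y_j$. This gives
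\[
\E e^{-|\sum_jY_j|^2/2}\le\E e^{-\sum_iw_i(1-\cos Z\cdot y_i)}=\det(I+\mathsf C)^{-1/2}\,\E e^{\sum_iw_i\chi(Z\cdot\widetilde y_i)}.
\]
Let $q=R/(1+R)$ and $h_i=|\widetilde y_i|^2\le|y_i|^2$. Since $\sum_iw_i\widetilde y_i\widetilde y_i^{\mathsf T}\preceq qI$, Lemma \ref{lem:BL} applies with exponents $p_i=w_ih_i/q$. It bounds the last expectation by
\[
\prod_i\Big(\E e^{q\chi(\sqrt{h_i}Z_1)/h_i}\Big)^{p_i}.
\]
Now $0\le\chi(u)\le\min(u^2/2,u^4/24)$ and $e^v\le1+ve^v$, so
\[
\E e^{q\chi(\sqrt hZ_1)/h}\le1+\frac{qh}{24}\E\big[Z_1^4e^{qZ_1^2/2}\big]=1+\frac{qh}8(1+R)^{5/2}.
\]
The logarithm of the product is therefore at most $\frac18(1+R)^{5/2}\sum_iw_i|y_i|^4$.
\end{proof}

\section{Proof of Proposition \ref{prop:gauss}}\label{sec:gauss}

We obtain $X_n$ as the endpoint of a $(1+2\eta)$-coupling. Write $D=D(a)$. Throughout, $\epsilon$ is small in terms of $\eta$ and $G$.

\begin{proof}
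Relabel the blocks so that they are intervals and the weights that are at least $\eta$ are $a_1\ge\dots\ge a_M$. If $M=0$, independent points have the required properties, so assume $M\ge1$. We have
\begin{equation}\label{eq:count}
m\log(1+a_m)\le2D\le2\epsilon n\quad(m\le M),\qquad M\le\frac{4D}\eta\le\frac{4\epsilon n}\eta.
\end{equation}
In particular $M/n$ and $1/n$ are as small as we wish.

Let $b_k=a_k\eta^{-4}$ and fix $T>\max_{k\le M}b_k/\lambda_k$. We write $\tau=T-t$ for the remaining time, and call
\[
\cA(\tau):=\{k\le M:\ b_k^{-1}\le\lambda_k\tau\le b_k\}
\]
the set of \emph{active} modes. It is a union of blocks. Whatever the values of the $\lambda_k$,
\begin{equation}\label{eq:active}
\int_0^T|\cA(\tau)|\,\frac{\mathrm d\tau}\tau=2\sum_{k\le M}\log b_k\le C_\eta D.
\end{equation}

\step1{Choice of the covariance.}
Fix a configuration $x\in\Omega^n$ and an active set $\cA$. Let $V=\mathrm{span}(f_1,\dots,f_M)$, with the inner product of $L^2(\mu)$, and define
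\[
J=J_x:V\to\R^n,\qquad Jf=n^{-1/2}(f(x_j))_{j\le n}.
\]
For each $m\le M$ that is the last index of a block, let $V_m$ be the span of the $f_k$ with $k\in\cA$ and $k\le m$. Let $A_m$ be the compression of $J^{\mathsf T}J$ to $V_m$, and let $q_m$ be the number of its eigenvalues in $[0,1-\eta]$.

Choose increasing subspaces $\cG_m\subset V_m$, each maximal among the subspaces of $V_m$ on which $|Jf|^2-(1-\eta)\|f\|^2$ is positive definite. By Sylvester's law of inertia, $\cG_m$ has codimension $q_m$ in $V_m$. Put $\cG=\cG_M$. Let $J_{\cG}$ be the restriction of $J$ to $\cG$, and set
\[
A_{\cG}=J_{\cG}^{\mathsf T}J_{\cG}\succeq(1-\eta)I,\qquad O=J_{\cG}A_{\cG}^{-1/2},\qquad\Pi=OO^{\mathsf T},\qquad H=O(\vartheta^2A_{\cG}^{-1}-I)O^{\mathsf T}.
\]
By \eqref{eq:block}, $\Pi_{jj}\le M/((1-\eta)n)\le\eta$. Also $-\Pi\preceq H\preceq2\eta\Pi$. Lemma \ref{lem:diag} gives a matrix $\Sigma=I+H+\Pi^\perp\Lambda\Pi^\perp$ with unit diagonal such that
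\begin{equation}\label{eq:Sigma}
0\preceq\Sigma\preceq(1+2\eta)I,\qquad J_{\cG}^{\mathsf T}\Sigma J_{\cG}=\vartheta^2I,\qquad\|\Sigma-I\|_{\HS}\le4\|A_M-\vartheta^2I\|_{\HS}.
\end{equation}
If $\cA$ is empty, then $\Sigma=I$.

By \eqref{eq:Sigma}, $\vartheta^{-1}\Sigma^{1/2}J$ is an isometry on $\cG$. Since $M\le n$, it extends to an isometry $\cT:V\to\R^n$. Put $\cR=\Sigma^{1/2}J-\vartheta\cT$. This operator vanishes on $\cG_m$. Computing its Hilbert--Schmidt norm on the orthogonal complement of $\cG_m$ in $V_m$, we obtain
\begin{equation}\label{eq:residual}
\sum_{k\in\cA,\,k\le m}|\cR f_k|^2\le4\big(3q_m+\tr(A_m-3I)_+\big)+4q_m.
\end{equation}
All of these choices can be made Borel in $x$.

Take a finite grid in $[0,T]$ that contains $0$, $T$ and all times at which the active set changes. On each grid interval, keep $\Sigma_t$ and $\cT_t$ equal to the values given by the configuration at the left endpoint and the active set in the interior. This defines a $(1+2\eta)$-coupling $x(t)$, one interval after another. We set $X_n=x(T)$. Each point has law $\mu$, and item 3 follows from Lemma \ref{lem:conc}.

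\step2{The entropy.}
At a grid point, $\E A_M=I$. Item 1 of Lemma \ref{lem:conc}, applied to the products $f_kf_l$, and \eqref{eq:block} give $\E\|A_M-I\|_{\HS}^2\le2|\cA|^2/n$. Hence, by \eqref{eq:Sigma},
\[
\E\|\Sigma_t-I\|_{\HS}^2\le48\,\frac Mn\,|\cA(\tau)|.
\]
By Lemma \ref{lem:entropy} and \eqref{eq:active}, the entropy is at most $C_{\eta,G}(M/n)D$. Item 1 follows from \eqref{eq:count}.

\step3{The Gaussian vector.}
By \eqref{eq:ito},
\[
S_k(X_n)=e^{-\lambda_kT/2}S_k(x(0))+\sum_\alpha\int_0^Te^{-\lambda_k\tau/2}\,\Sigma_t^{1/2}J_{x(t)}\partial_\alpha f_k\cdot\mathrm dB_t^\alpha.
\]
With an independent standard Gaussian vector $Z^0$, define for $k\le M$
\[
Z_k:=e^{-\lambda_kT/2}Z_k^0+\sum_\alpha\int_0^Te^{-\lambda_k\tau/2}\,\cT_t\partial_\alpha f_k\cdot\mathrm dB_t^\alpha.
\]
By L\'evy's theorem, the processes $\int\cT_t^{\mathsf T}\dd B_t^\alpha$ are independent standard Brownian motions in $V$. The integrals defining $Z$ are Wiener integrals with respect to them. Since $\sum_\alpha\langle\partial_\alpha f_k,\partial_\alpha f_l\rangle=\lambda_k\delta_{kl}$, the vector $Z$ is standard Gaussian.

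Put $\cR_t=\Sigma_t^{1/2}J_{x(t)}-\vartheta\cT_t$. On the span of a block we have $\sum_\alpha\partial_\alpha\partial_\alpha^{\mathsf T}=\lambda_kI$. So the sums of $\sum_\alpha|\cR_t\partial_\alpha f_k|^2$ and of $\lambda_k|\cR_tf_k|^2$ over that block agree, and It\^o's isometry gives
\begin{equation}\label{eq:error}
\sum_{k\le M}a_k\E(S_k-\vartheta Z_k)^2=\sum_{k\le M}a_k\Big((1+\vartheta^2)e^{-\lambda_kT}+\int_0^T\lambda_ke^{-\lambda_k\tau}\,\E|\cR_tf_k|^2\dd t\Big).
\end{equation}

\step4{The error.}
At all times $\E|\cR_tf_k|^2\le8$. The initial term and the times at which $k$ is inactive thus contribute at most $8a_k(b_k^{-1}+e^{-b_k})\le16\eta^4$ for each $k$. By \eqref{eq:count}, their total is at most $64\eta^3D\le\frac23\eta D$.

For the active modes, first consider a grid point. By \eqref{eq:residual}, Lemma \ref{lem:conc} and \eqref{eq:count},
\[
\sum_{k\in\cA,\,k\le m}\E|\cR f_k|^2\le32|\cA|e^{-\eta^2n/(8m)}\le32|\cA|(1+a_m)^{-\eta^2/(16\epsilon)}\le\frac{\omega|\cA|}{(1+a_m)^2},
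\]
where $\omega:=32(1+\eta)^{2-\eta^2/(16\epsilon)}$ tends to $0$ with $\epsilon$. We sum by parts, with $a_{M+1}$ replaced by $0$. Only the last indices of blocks contribute, and we get
\[
\sum_{k\in\cA}a_k\E|\cR f_k|^2\le\omega|\cA|\sum_{m\le M}\frac{a_m-a_{m+1}}{(1+a_m)^2}\le\omega|\cA|.
\]

Between grid points only $J$ changes, and $\E|(J_{x(t)}-J_{x(s)})f_k|^2\le\lambda_k|t-s|$. Replacing $\cR_t$ by its value at the preceding grid point therefore changes \eqref{eq:error} by an amount that tends to $0$ with the mesh. Up to that amount, the active modes contribute at most $\omega C_\eta D$, by \eqref{eq:active} and the inequality $\lambda e^{-\lambda\tau}\le1/\tau$. Choose $\epsilon$ so that $\omega C_\eta\le\eta/6$, and then take the grid fine enough. This proves item 2.
\end{proof}

\section{Proof of Proposition \ref{prop:cost}}\label{sec:cost}

We bound from below the entropy that $\nu$ loses under the heat flow, scale by scale.

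\begin{proof}
By monotone convergence we may assume that $a$ has finite support. Fix a small $\eta>0$, and then $R\ge2$ large in terms of $\eta$. We also write $P_h$ for the semigroup of $N$ independent Brownian motions. Put $\nu_\tau=\nu P_\tau$, so that $\ent[\nu_\tau]\le\epsilon N$ for all $\tau$.

\step1{A single scale.}
Let $h>0$ and $v_k=1-e^{-\lambda_kh}$. Let $c$ be a finitely supported weight sequence with $c_kv_k\le R$ for all $k$ and $t:=\sum_kc_kv_k\le N$. We claim that, for every $\tau\ge0$,
\begin{equation}\label{eq:onescale}
\E_{\nu_\tau}\big[-\log P_he^{-Q_c}\big]\ge\frac12\sum_k\log(1+c_kv_k)-C_R\,t\Big(\sqrt{t/N}+\sqrt\epsilon\Big).
\end{equation}

Start independent Brownian motions from $x\in\Omega^N$, and put $Y_j=N^{-1/2}(\sqrt{c_k}f_k(x_j(h)))_k$. By \eqref{eq:ito} and \eqref{eq:block}, $Y_j-\E Y_j$ is the final value of a continuous martingale whose scalar quadratic variation is deterministic and ends at $t/N$. Hence $\tr\Cov Y_j=t/N$ and, by It\^o's formula, $\E|Y_j-\E Y_j|^4\le3(t/N)^2$. With $\mathsf C(x)=\sum_j\Cov Y_j$, Lemma \ref{lem:small} gives
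\[
-\log P_he^{-Q_c}(x)\ge\tfrac12\tr\varphi(\mathsf C(x))-C_Rt^2/N.
\]

The function $\varphi$ is nondecreasing and $1$-Lipschitz, so moving one point changes $\tr\varphi(\mathsf C(x))$ by at most $t/N$. By Lemma \ref{lem:bd}, its means under $\nu_\tau$ and $\mu^{\otimes N}$ differ by at most $t\sqrt\epsilon$.

Under $\mu^{\otimes N}$, $\mathsf C$ is a sum of independent matrices with mean $\overline{\mathsf C}=\mathrm{diag}(c_kv_k)$, and $\E\|\mathsf C-\overline{\mathsf C}\|_{\HS}^2\le t^2/N$. Write $\varphi(u)=u-\psi(u)^2$ with $\psi\ge0$. The function $\psi$ is $1$-Lipschitz, because $u-\log(1+u)\ge\frac12(u/(1+u))^2$ on $[0,R]$, and $\psi^2\ge1-\log2>\frac14$ on $[R,\infty)$. By the Hoffman--Wielandt inequality,
\[
\|\psi(\mathsf C)\|_{\HS}\le\|\psi(\overline{\mathsf C})\|_{\HS}+\|\mathsf C-\overline{\mathsf C}\|_{\HS}.
\]
Since $\tr\mathsf C=\tr\overline{\mathsf C}=t$ and $\|\psi(\overline{\mathsf C})\|_{\HS}^2\le t$, we obtain $\E\tr\varphi(\mathsf C)\ge\tr\varphi(\overline{\mathsf C})-3t\sqrt{t/N}$. This proves \eqref{eq:onescale}.

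\step2{Summing over scales.}
Run the Brownian motions from $\nu$. The pair $(x(\tau),x(\tau+h))$ has relative entropy $\ent[\nu_\tau]$ with respect to the stationary pair. Apply the chain rule, conditioning on $x(\tau+h)$. By reversibility, the stationary conditional law of $x(\tau)$ is $P_h(x(\tau+h),\cdot)$. The variational principle for the conditional laws then gives
\begin{equation}\label{eq:chain}
\ent[\nu_\tau]-\ent[\nu_{\tau+h}]\ge-\E_{\nu_\tau}Q_c+\E_{\nu_{\tau+h}}\big[-\log P_he^{-Q_c}\big].
\end{equation}
By \eqref{eq:ito} and \eqref{eq:block},
\begin{equation}\label{eq:relax}
\E_{\nu_\tau}Q_c=\frac12\sum_kc_k\big(e^{-\lambda_k\tau}\E_\nu S_k^2+1-e^{-\lambda_k\tau}\big)\le\E_\nu Q_c+\frac12\sum_kc_k\lambda_k\tau.
\end{equation}

For $u\in[0,1)$ and $i\in\Z$, let $\tau_i=R^{i+u}$ and $v_{k,i}=1-e^{-\lambda_k(\tau_{i+1}-\tau_i)}$. Suppose that we have weight sequences $(c_{k,i})_k$, with finitely many nonzero entries in all, such that
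\begin{equation}\label{eq:split}
\sum_ic_{k,i}\le a_k,\qquad c_{k,i}v_{k,i}\le R,\qquad\sum_ic_{k,i}v_{k,i}\le C_R\log(1+a_k).
\end{equation}
The corresponding values of $t$ add up to at most $C_RD(a)\le C_R\epsilon N$. Summing \eqref{eq:chain} over the intervals $[\tau_i,\tau_{i+1}]$, and using \eqref{eq:onescale} and \eqref{eq:relax}, we find for small $\epsilon$
\begin{equation}\label{eq:gain}
\ent[\nu]+\E_\nu Q_a\ge\frac12\sum_k\Gamma_k-C_R\sqrt\epsilon\,D(a),\qquad
\Gamma_k:=\sum_i\big(\log(1+c_{k,i}v_{k,i})-c_{k,i}\lambda_k\tau_i\big).
\end{equation}

\step3{Distributing the weights.}
Fix $k$, write $a=a_k$, and take $u$ uniform on $[0,1)$. List the values $\lambda_k\tau_i$ that are at most $1$ as $s_j=s_0R^{-j}$, $j\ge0$. Then $\log_Rs_0$ is uniform on $(-1,0]$. We use only these scales, and write $c_j$ and $v_j=1-e^{-(R-1)s_j}$ for the corresponding quantities.

Suppose first that $a\le R^{\eta/2}$. Take $c_0=a$ if $R^{\eta-1}\le s_0\le R^{-\eta}$, and let all other $c_j$ vanish. Outside this event, which has probability $1-2\eta$, let all $c_j$ vanish. As $a\le(1+a)\log(1+a)$, condition \eqref{eq:split} holds. On the event,
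\[
\Gamma_k\ge v_0\log(1+a)-aR^{-\eta}\ge\big(1-e^{-R^\eta/2}-2R^{-\eta/2}\big)\log(1+a).
\]

Suppose next that $a>R^{\eta/2}$. Let $p\ge0$ be the first index with $1/s_p>a/4$, so that $p\le1+\log_Ra$. Take $c_j=1/s_j$ for $j<p$, $c_p=a/4$, and $c_j=0$ for $j>p$. Then $\sum_jc_j\le a$, $c_js_j\le1$ and $v_j\le Rs_j$, so \eqref{eq:split} holds. Moreover $v_0\ge\frac14$, and $v_j\ge s_{j-1}/4$ for $j\ge1$. Hence $\prod_{j\le p}c_jv_j\ge4^{-p-2}a$ and
\[
\Gamma_k\ge\log a-3(p+2)\ge\log a-3\log_Ra-9.
\]

These choices are constant on blocks. In both cases, for $R$ large, the average of $\Gamma_k$ over $u$ is at least $(1-3\eta)\log(1+a_k)$. Average \eqref{eq:gain} over $u$, with $\eta\le\delta/4$ and $C_R\sqrt\epsilon\le\delta/4$.
\end{proof}

\section{Proof of Theorem \ref{thm:DH}}\label{sec:DH}

For the upper bound on $F$, we divide the particles into groups, make the fluctuations of each group Gaussian by Proposition \ref{prop:gauss}, and correlate the Gaussian vectors negatively.

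\begin{proof}
Assume $\delta\le\frac12$. In Steps 1 to 3 we suppose that $D\le\epsilon_1N$, with $\epsilon_1$ small in terms of $\delta$ and $G$.

\step1{A trial measure.}
Let $\eta$ be small and $\mathcal K=\{k:a_k\ge\eta\}$. For $k\notin\mathcal K$ we have $a_k\le(1+\eta)\log(1+a_k)$. If $\mathcal K$ is empty, the choice $\nu=\mu^{\otimes N}$ in \eqref{eq:var} gives $F\le(1+\eta)D$. Otherwise $N\ge\eta/(4\epsilon_1)$ is large.

Let $L=\lceil\eta^{-1/2}\rceil+1$. Divide the particles into $L$ groups of sizes $n_l$ with $|n_l-N/L|<1$. Apply Proposition \ref{prop:gauss} to the weight sequence $a$, with $n=n_l$ and $\vartheta_l^2=N/(Ln_l)$. Let $\nu_l$ be the law of the resulting configuration, and $\nu_l(\cdot\,|\,Z)$ its conditional law given the Gaussian vector.

Put $\sigma_k=1/(1+a_k)$. Independently for each $k\in\mathcal K$, let $(Z_k^{(l)})_{l\le L}$ be centred Gaussian, with unit variances and common correlation
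\[
\rho_k=-\frac{1-\sigma_k}{L-1}.
\]
Its covariance has the eigenvalue $\sigma_k$ once and the eigenvalue $1-\rho_k$ with multiplicity $L-1$. In particular $\overline Z_k:=L^{-1/2}\sum_lZ_k^{(l)}$ has variance $\sigma_k$. Given these vectors, sample the groups independently from $\nu_l(\cdot\,|\,Z^{(l)})$. Let $\nu$ be the law of the whole configuration. Each $Z^{(l)}$ is standard Gaussian, so the marginals of $\nu$ are the $\nu_l$.

\step2{Its entropy.}
By the chain rule, data processing and the formula for Gaussian relative entropy,
\begin{equation}\label{eq:trialent}
\begin{split}
\ent[\nu]&\le L\eta D-\frac12\sum_{k\in\mathcal K}\big(\log\sigma_k+(L-1)\log(1-\rho_k)\big)\\
&\le\frac12\sum_{k\in\mathcal K}\big(\log(1+a_k)-a_k\sigma_k\big)+C\sqrt\eta\,D.
\end{split}
\end{equation}
Here we used $\log(1+u)\ge u-u^2$ and $1-\sigma_k=a_k\sigma_k\le\log(1+a_k)$.

\step3{Its energy.}
We have $S_k=\sum_l\sqrt{n_l/N}\,S_k^{(l)}$, where $S_k^{(l)}$ refers to group $l$, and $\sqrt{n_l/N}\,\vartheta_l=L^{-1/2}$. By Cauchy--Schwarz and item 2 of Proposition \ref{prop:gauss}, $\sum_{k\in\mathcal K}a_k\E(S_k-\overline Z_k)^2\le L\eta D$. Hence
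\begin{equation}\label{eq:trialheavy}
\frac12\sum_{k\in\mathcal K}a_k\E S_k^2\le\frac12\sum_{k\in\mathcal K}a_k\sigma_k+C\eta^{1/4}D.
\end{equation}

Now fix $k\notin\mathcal K$ and put $U_l=\sqrt{n_l/N}\,S_k^{(l)}$. Expand the centred variable $\E[U_l\,|\,Z^{(l)}]$ in orthonormal Hermite polynomials, with coefficients $h_l(\mathbf m)$. For $l\ne l'$,
\[
\E U_lU_{l'}=\sum_{\mathbf m\ne0}\rho^{\mathbf m}h_l(\mathbf m)h_{l'}(\mathbf m),\qquad
\rho^{\mathbf m}:=\prod_{i\in\mathcal K}\rho_i^{m_i}\in\Big[-\frac1{L-1},\frac1{(L-1)^2}\Big].
\]
For $s$ in this interval and real numbers $h_l$, we have $s\sum_{l\ne l'}h_lh_{l'}\le(L-1)^{-1}\sum_lh_l^2$. By item 3 of Proposition \ref{prop:gauss},
\begin{equation}\label{eq:triallight}
\E S_k^2\le(1+\sqrt\eta)\sum_l\E U_l^2\le(1+\sqrt\eta)(1+2\eta).
\end{equation}
Inserting \eqref{eq:trialent}, \eqref{eq:trialheavy} and \eqref{eq:triallight} in \eqref{eq:var} gives $F\le(1+C\eta^{1/4})D\le(1+\delta)D$ for $\eta$ small.

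It follows that $\ent[\PP_{N,\beta}]\le F\le2\epsilon_1N$. The Gibbs measure attains the minimum in \eqref{eq:var}, so Proposition \ref{prop:cost} gives $F\ge(1-\delta)D$. We have shown that
\begin{equation}\label{eq:half}
D\le\epsilon_1N\quad\Longrightarrow\quad|F-D|\le\delta D.
\end{equation}

\step4{Conclusion.}
On $\T^d$, \eqref{eq:half} holds with the constant $\epsilon_1$ of the circle. To see this, assume by monotone convergence that only finitely many frequencies $\xi$ have nonzero weight. Restrict the kernel to the circle $t\mapsto t\,\mathbf q$, where $\mathbf q=(1,q,\dots,q^{d-1})$. For large integers $q$, the frequencies $\xi\cdot\mathbf q$ are distinct and nonzero, so $D$ is unchanged. The law of $t\,\mathbf q$ converges weakly to $\mu$ as $q\to\infty$, so the free energies converge to $F$.

Finally, suppose that $D>\epsilon_1N$, and choose $s\in(0,1)$ with $D(sa)=\epsilon_1N$. By \eqref{eq:half}, $F\ge F_N(sa)\ge\epsilon_1N/2$. The theorem therefore holds with $\epsilon=\epsilon_1/3$.
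\end{proof}

The passage from small entropy to Poisson statistics is classical; see \cite{Leb} for its use with Riesz gases.

\begin{proof}[Proof of Corollary \ref{cor:poisson}]
A Poisson process of intensity $N$ on $\T^d$ has exactly $N$ points with probability at least $c/\sqrt N$. The relative entropy of our point process with respect to it is therefore at most $F+\frac12\log N+C$, which is $o(N)$ by Theorem \ref{thm:DH}.

Fix $s>0$ and tile $\T^d$ by $\lfloor N^{1/d}/s\rfloor^d$ equal cubes, one of them centred at $x^*$. The Poisson process is independent across cubes, and both processes are translation invariant. By superadditivity, the relative entropy in one cube is at most the total divided by the number of cubes, and so tends to $0$. After rescaling, the cube at $x^*$ contains $(-s/2,s/2)^d$. Pinsker's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:structure}]
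An invariant symmetric form on an irreducible space is scalar, so $\E_{N,\beta}S_k^2$ is constant on blocks. Let $\varsigma_k$ be the sign of $(1+a_k)^{-1}-\E_{N,\beta}S_k^2$. For $t\in(0,\frac12]$, put $a_k'=a_k(1+t\varsigma_k)$. This is a weight sequence with $D(a')\le2D$. By Jensen's inequality and by $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$,
\[
F_N(a')\le F+\frac t2\sum_k\varsigma_ka_k\E_{N,\beta}S_k^2,\qquad
D(a')\ge D+\frac t2\sum_k\frac{\varsigma_ka_k}{1+a_k}-t^2D.
\]
Applying Theorem \ref{thm:DH} to $a$ and $a'$, we bound the sum in the first formula by $(2t+o(1)/t)D$. Let $N\to\infty$ and then $t\to0$. The second formula follows from $\ent[\PP_{N,\beta}]=F-\E_{N,\beta}Q$.
\end{proof}

\section{Proof of Theorem \ref{thm:collapse}}\label{sec:collapse}

Item 1 follows from Theorem \ref{thm:DH} and Corollary \ref{cor:poisson}. For item 2, we compare clustered configurations with spread out ones. In this section $k$ denotes an integer frequency, and
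\[
Q=\frac{e^\ell}{2N}\sum_{k\ne0}\widehat g(k)|p_k|^2,\qquad p_k=\sum_je^{2\pi\ii kx_j}.
\]

\begin{proof}
Assume that $N$ is a large power of two and that $N^{1/3}\ll\ell\le N^{1/2}$.

\step1{Clustered configurations give $F=o(\ell^3)$.}
Let $q$ be a power of two with $2\sqrt\ell\le q<4\sqrt\ell$. It is even and divides $N$. Since $|p_k|\le N$, the nonzero multiples of $q$ and the frequencies $|k|>4\ell^2$ contribute at most $CN\ell e^{-\ell}=o(1)$ to $Q$.

Fix $r\in(0,1)$. Consider the event that each of the arcs $\{(i+ry)/q:0\le y\le1\}$, $0\le i<q$, contains exactly $N/q$ particles. Its probability under $\mu^{\otimes N}$ is at least $r^N(N+1)^{-q}$, because the equal split is the most likely one.

Let $m=\lceil200r\ell^2/q+\ell\rceil$, and let $T_s$ be the Chebyshev polynomials. To each arc attach the vector $(\sum_yT_s(2y-1))_{1\le s\le m}$, where the sum runs over its particles. Given the event above, these $q$ vectors are independent and identically distributed in $[-N,N]^m$. Partition this set into at most $e^{2\ell m}$ cubes of side at most $e^{-\ell}$. By H\"older's inequality, all $q$ vectors lie in the same cube with conditional probability at least $e^{-2\ell mq}$.

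Suppose that they do, and let $|k|\le4\ell^2$ with $q\nmid k$. As $m\ge e^2\cdot2\pi|k|r/q$ and $m\ge\ell$, the Taylor polynomial of degree $m$ approximates $e^{2\pi\ii kry/q}$ on $[0,1]$ within $e^{-\ell}$. It is bounded by $2$ there, so its Chebyshev coefficients are bounded by $4$. Since $\sum_{i<q}e^{2\pi\ii ki/q}=0$, we obtain $|p_k|\le(N+4mq)e^{-\ell}$. Thus $Q=o(1)$ on these configurations, and
\[
F\le N\log(1/r)+q\log(N+1)+2\ell mq+o(1)\le400r\ell^3+o(\ell^3).
\]
As $r$ is arbitrary, $F=o(\ell^3)$.

\step2{Spread out configurations are unlikely.}
Let $b=\lfloor\ell^2/8\rfloor$ and divide the circle into $20b$ equal cells. Fix $\delta>0$, and let $\mathcal S$ be the event that a proportion at least $\delta$ of the cells is occupied. On $\mathcal S$, a greedy choice gives $n=\lceil\delta b/5\rceil$ occupied cells whose mutual distances modulo $\frac12$ are at least $1/b$, since each choice excludes at most $100$ cells.

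Fix such cells, a point $z_i$ in each, and one particle in each, labelled $x_1,\dots,x_n$. Freeze the other particles. The function
\[
K(x)=\cos(2\pi x)\Big(\frac{\sin2\pi bx}{b\sin2\pi x}\Big)^2
\]
has only odd frequencies $|k|<2b$, for which $e^\ell\widehat g(k)\ge e^{\ell/2}$. It satisfies $K\ge\frac12$ on $|x|\le1/(20b)$, and $|K(x)|\le(4b\,\mathrm{dist}(x,\frac12\Z))^{-2}$. Let $\Psi$ be its primitive of mean zero, and put
\[
u_i=\sum_{j=1}^N\Psi(x_j-z_i),\qquad1\le i\le n.
\]
Since $\|\Psi\|_{L^2}\le1$, Cauchy--Schwarz gives $u_i^2\le2Ne^{-\ell/2}Q$. Hence $Q\ge e^{\ell/2}|u|^2/(2Nn)$.

On the product of the chosen cells, the Jacobian matrix of $(x_1,\dots,x_n)\mapsto u$ has diagonal entries at least $\frac12$. Its off-diagonal absolute row sums are at most $2\sum_{s\ge1}(4s)^{-2}<\frac14$. The same holds for its averages along segments. The map is therefore injective, and its Jacobian determinant is at least $4^{-n}$ in absolute value. We change variables and sum over the at most $(20bN)^n$ choices of cells and particles:
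\[
\int_{\mathcal S}e^{-Q}\dd\mu^{\otimes N}\le(80bN)^n\big(2\pi Nn\,e^{-\ell/2}\big)^{n/2}\le e^{-n\ell/5}\le e^{-c\delta\ell^3}.
\]

\step3{Conclusion.}
By Steps 1 and 2, $\PP_{N,\beta}(\mathcal S)\le e^{F-c\delta\ell^3}\to0$ for every $\delta>0$. The expected proportion of occupied cells thus tends to $0$. By translation invariance, any given arc of length $1/(20b)$ is empty with probability tending to $1$. Since $b\le N$, an arc of length $O(1/N)$ around $x^*$ is covered by a bounded number of such arcs.
\end{proof}

\section{Appendix: Standard inequalities}

Write $\ent[\nu|\pi]=\int\log(\mathrm d\nu/\mathrm d\pi)\dd\nu$ for the relative entropy. We use the following facts.
\begin{itemize}
\item[1.] \emph{Variational principle.} For bounded $Q$, we have $\ent[\nu|\pi]+\E_\nu Q\ge-\log\E_\pi e^{-Q}$, with equality when $\nu$ is proportional to $e^{-Q}\pi$.
\item[2.] \emph{Data processing.} Applying the same Markov kernel to $\nu$ and $\pi$ does not increase $\ent[\nu|\pi]$.
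\item[3.] \emph{Chain rule.} The relative entropy of a pair is that of one coordinate plus the mean relative entropy of the conditional laws of the other. If $\nu$ has marginals $\nu_l$, then $\ent[\nu|\otimes_l\pi_l]=\sum_l\ent[\nu_l|\pi_l]+\ent[\nu|\otimes_l\nu_l]$. Dropping the last term gives superadditivity.
\item[4.] \emph{Pinsker's inequality.} $\|\nu-\pi\|_{\mathrm{TV}}^2\le\frac12\ent[\nu|\pi]$.
\end{itemize}

The next lemma follows from item 1 and McDiarmid's bound on the Laplace transform \cite{McD}.

\begin{lemma}[Bounded differences]\label{lem:bd}
If changing one coordinate changes $f:\Omega^N\to\R$ by at most $c$, then $|\E_\nu f-\E_{\mu^{\otimes N}}f|\le c\sqrt{N\,\ent[\nu]/2}$ for every probability measure $\nu$.
\end{lemma}

\begin{lemma}[Brascamp--Lieb inequality, in the geometric form of \cite{Ball}]\label{lem:BL}
Let $u_i$ be finitely many unit vectors and $p_i>0$, with $\sum_ip_iu_iu_i^{\mathsf T}\preceq I$. For a standard Gaussian vector $Z$ and measurable functions $h_i\ge0$,
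\[
\E\prod_ih_i(Z\cdot u_i)^{p_i}\le\prod_i\big(\E h_i(Z_1)\big)^{p_i}.
\]
\end{lemma}

The usual statement assumes $\sum_ip_iu_iu_i^{\mathsf T}=I$. One reduces to it by adding directions with $h_i=1$.

\end{document}
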